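# Normality and feedback stabilization of differential inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that normality, the absence of nontrivial Euler–Lagrange adjoint arcs, gives feedback stabilization as well as strong controllability. Consider an autonomous differential inclusion in $\mathbb R^n$ which has closed values and is pseudo-Lipschitz at an equilibrium. If it is normal there, it can be locally exponentially stabilized, at any prescribed rate, by a finite-dimensional dynamic feedback which is Lipschitz and independent of time. The feedback takes its values in the convex hull of the velocity set. For a given rate it is enough to exclude the adjoint arcs of the corresponding growth. This nonsmooth Hautus test is also necessary when the values are convex and the graph is normally regular. For Lipschitz control systems, the same test on Clarke's generalized Jacobian gives an ordinary, unrelaxed dynamic feedback. For a globally Lipschitz system the stabilization is global if the test holds on the closed convex hull of all Jacobians. Strong controllability alone does not suffice.

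**Key Words.** Differential inclusion, normality, Mordukhovich's coderivative, strong controllability, Hautus test, dynamic feedback, control Lyapunov function.

**AMS subject classifications.** 49J52, 34A60, 93D15, 93B05, 49K15.

## 1 Introduction

We study the system
$$\dot x(t)\in F(x(t)),\qquad 0\in F(0),\tag{1}$$
where $F$ is a multivalued mapping from $\mathbb R^n$ to $\mathbb R^n$ whose values may be nonconvex and unbounded. Write $B(a,r)$ for the closed ball and $\mathbb B=B(0,1)$. The mapping $F$ is *pseudo-Lipschitz at* $(0,w)$, where $w\in F(0)$, if for some $k,r>0$
$$F(x)\cap B(w,r)\subset F(x')+k|x-x'|\mathbb B\qquad\forall x,x'\in B(0,r).\tag{2}$$
Let $W$ be the set of all such $w$. It equals $F(0)$ when $F$ is sub-Lipschitz in the sense of Loewen and Rockafellar [17]. An *adjoint arc* is a locally absolutely continuous function $p$ satisfying the Euler–Lagrange inclusion and the maximum condition
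$$\dot p(t)\in \operatorname{co}D_L^*F(0,0)(-p(t))\quad a.e.,\qquad \langle p(t),w\rangle\le0\quad\forall w\in W.\tag{3}$$

- The system (1) is *normal* if, for some $T>0$, the only adjoint arc on $[0,T]$ is $p=0$.

- It satisfies *condition* $(A_\lambda)$, where $\lambda\ge0$, if the only adjoint arc on $[0,\infty)$ with $\sup_t e^{-\lambda t}|p(t)|<\infty$ is $p=0$.

- It is *stabilizable with rate* $\omega>0$ if there are an integer $d$ and Lipschitz mappings $v,g$, defined near the origin of $\mathbb R^n\times\mathbb R^d$ and vanishing there, such that $v(x,\xi)\in\overline{\operatorname{co}}\,F(x)$ and the solutions of
$$\dot x=v(x,\xi),\qquad\dot\xi=g(x,\xi)\tag{4}$$
starting near the origin satisfy, for some constant $C$,
$$|(x(t),\xi(t))|\le Ce^{-\omega t}|(x(0),\xi(0))|\qquad\forall t\ge0.\tag{5}$$
It is *globally* stabilizable if $v,g$ are Lipschitz on the whole space and (5) holds for every solution.

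For $\dot x=Ax+Bu$, normality is Kalman's rank condition. Condition $(A_\lambda)$ is Hautus's test [13]: $\operatorname{rank}[A-\mu I,B]=n$ whenever $\operatorname{Re}\mu\ge-\lambda$.

For a smooth system, the rank condition on the linearization gives local controllability, and it also gives a stabilizing feedback. The first consequence has a well developed nonsmooth theory, based on the necessary conditions of Ioffe [14], Clarke [7] and others (see [19]). In particular, Jourani [15] deduced strong local controllability from normality for sub-Lipschitz inclusions and, under further assumptions, for pseudo-Lipschitz ones. Bivas and Minkov [3] recently treated controllability by linearizing with Clarke's tangent cone.

The second consequence does not follow from the first. Brockett's obstruction [4] applies to all continuous time-independent feedbacks, dynamic or not, and a strongly controllable Lipschitz system can be subject to it (Example 6.2). The general stabilization theorems avoid this obstruction by using discontinuous feedback [8] or time-varying feedback [9]. The results on continuous time-independent feedback that are closest to ours need more structure. Smirnov [21] uses a convex process as first approximation. Gupta, Jafari, Kipka and Mordukhovich [12] use linear openness, for continuously differentiable systems. Manchester and Slotine [18] obtain global results for smooth systems from a contraction metric. We know of no earlier theorem that derives such a feedback from the coderivative condition (3).

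We prove the following. *If $F$ has closed values and is pseudo-Lipschitz at $(0,0)$, then $(A_\lambda)$ implies that (1) is stabilizable with some rate $\omega>\lambda$. In particular, a normal system is stabilizable with every rate* (Theorem 5.1). The converse holds when the values are convex and the graph is normally regular at the origin (Theorem 5.2). Section 6 gives a global version for globally Lipschitz $F$, and unrelaxed feedbacks for Lipschitz control systems. The convex hull in the definition of stabilizability cannot be omitted for nonconvex $F$ (Example 6.3). All our feedbacks are dynamic in the sense of [10]. We do not settle whether one can take $d=0$.

The usual candidate for a Lyapunov function is the value function of an optimal control problem. Its gradient may jump where the minimizer is not unique, and the feedback jumps with it. We therefore do not minimize. We keep the nodes $\xi$ of a broken path as variables, and show that a penalized action $V(x,\xi)$ is itself a differentiable control Lyapunov function, in the sense of Artstein [1]. This requires an estimate at *every* critical point of $V(x,\cdot)$, including saddles, and $(A_\lambda)$ provides it. The estimate is proved in Section 3 and the function $V$ is built in Section 4.

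Three ingredients are borrowed. The regularization is that of Lasry and Lions [16]. Broken paths go back to Morse; see Chaperon [5] for Hamiltonian systems. Controllers that run a descent flow on a finite-horizon cost appear in predictive control [11, 20].

Our standing hypothesis is:

($\mathbf H_1$) *$F$ has closed values, $0\in F(0)$, and $F$ is pseudo-Lipschitz at $(0,0)$ with constant $k$.*

## 2 Background

We refer to [6, 19] for nonsmooth analysis. A function is of class $C^{1,1}$ if it has a globally Lipschitz gradient. We put $s_+=\max(s,0)$.

Let $\Gamma$ be the closure of the graph of $F$. By ($\mathbf H_1$), it coincides with the graph near the origin. The Fréchet normal cone to $\Gamma$ at $a\in\Gamma$ is
$$N^F(\Gamma,a)=\{a^*:\ \langle a^*,b-a\rangle\le o(|b-a|)\text{ as }b\to a\text{ in }\Gamma\}.$$
For $0<r\le\infty$, let $\mathcal N_r$ be the closure of the union of the cones $N^F(\Gamma,a)$ with $|a|<r$. The limiting normal cone is $N_L(\Gamma,0)=\bigcap_{r>0}\mathcal N_r$. For a cone $\mathcal N\subset\mathbb R^n\times\mathbb R^n$ we write $\mathcal N[p]=\{q:(q,p)\in\mathcal N\}$. Then Mordukhovich's coderivative is $D_L^*F(0,0)(-p)=N_L(\Gamma,0)[p]$.

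Moving the state in the direction $q$ and using (2), one gets for small $r$
$$|q|\le k|p|\qquad\forall (q,p)\in\mathcal N_r.\tag{6}$$
This holds with $r=\infty$ under the hypothesis

($\mathbf H_2$) *$F(x)\subset F(x')+k|x-x'|\mathbb B$ for all $x,x'\in\mathbb R^n$.*

Until the end of Section 3 we treat two settings together.

- In the *local setting*, $\mathcal N=N_L(\Gamma,0)$ and $W$ is as in the introduction.
- In the *global setting*, ($\mathbf H_2$) is assumed, $\mathcal N=\mathcal N_\infty$, and $W$ is replaced by $\{0\}$.

In both settings, adjoint arcs are the solutions of
$$\dot p(t)\in\operatorname{co}\mathcal N[p(t)]\quad a.e.,\qquad\langle p(t),w\rangle\le0\quad\forall w\in W,\tag{7}$$
and normality and $(A_\lambda)$ refer to these arcs. Since $|\dot p|\le k|p|$, a nontrivial adjoint arc never vanishes.

We need a variant of the usual closure theorem for differential inclusions.

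**Lemma 2.1** *Let $\mathcal N^j$ be a decreasing sequence of closed cones satisfying (6), with intersection $\mathcal N$. Let $\pi_j\to\pi$ uniformly on $[0,T]$, $\dot\pi_j\to\dot\pi$ weakly in $L^2$, and $e_j\to0$ in $L^2$. Suppose that for almost every $t$ there are convex weights $\alpha_i$ and pairs $(q_i,p_i)\in\mathcal N^j$ with*
$$\Big|\dot\pi_j(t)+\lambda\pi_j(t)-\sum_i\alpha_iq_i\Big|+\sum_i\alpha_i|p_i-\pi_j(t)|\le e_j(t).$$
*Then $\dot\pi+\lambda\pi\in\operatorname{co}\mathcal N[\pi]$ almost everywhere.*

**Proof.** For a unit vector $b$ and an integer $l>k$, put
$$\phi_l(p)=\max\{\langle b,q'\rangle-l|p-p'|:\ (q',p')\in\mathcal N^l\}.$$
By (6), the expression in braces is at most $k|p|-(l-k)|p-p'|$. So the maximum is attained and $\phi_l$ is $l$-Lipschitz. For $j\ge l$ we have $\langle b,q_i\rangle\le\phi_l(p_i)$, whence
$$\langle b,\dot\pi_j+\lambda\pi_j\rangle\le\phi_l(\pi_j)+le_j.$$
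Integrating over subintervals and letting $j\to\infty$ gives $\langle b,\dot\pi+\lambda\pi\rangle\le\phi_l(\pi)$ almost everywhere.

Suppose that $\phi_l(p)\ge c$ for all $l>k$. Then the maximizers $(q_l',p_l')$ satisfy $p_l'\to p$, and a cluster point gives $q\in\mathcal N[p]$ with $\langle b,q\rangle\ge c$. Hence, for almost every $t$, the compact set $\mathcal N[\pi(t)]$ is nonempty and its support function dominates $\langle\cdot,\dot\pi(t)+\lambda\pi(t)\rangle$ on a countable dense set of unit vectors. The conclusion follows by separation. $\diamondsuit$

**Lemma 2.2** *If $(A_\lambda)$ holds, then $(A_\mu)$ holds for some $\mu>\lambda$. The system is normal if and only if $(A_\lambda)$ holds for every $\lambda\ge0$.*

**Proof.** By Lemma 2.1 and the bound $|\dot p|\le k|p|$, any sequence of adjoint arcs on $[0,j]$ with $|p(0)|=1$ has a subsequence converging locally uniformly to an adjoint arc on $[0,\infty)$.

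Under $(A_\lambda)$ there is therefore a $T$ such that every nontrivial adjoint arc on $[0,T]$ satisfies $\max_t e^{-\lambda t}|p(t)|>2|p(0)|$. Iterating along a nontrivial arc on $[0,\infty)$, we find times $s_i\le iT$ with $e^{-\lambda s_i}|p(s_i)|\ge2^i|p(0)|$. So $(A_\mu)$ holds for $\lambda<\mu<\lambda+T^{-1}\ln2$.

Normality clearly implies every $(A_\lambda)$. Conversely, $(A_k)$ excludes all nontrivial arcs on $[0,\infty)$, and the same compactness gives normality. $\diamondsuit$

We use the following result [2, Section 9.4]. For $y\in\mathbb R^s$ and a nonempty closed convex set $D\subset\mathbb R^s$, let $\sigma(y,D)$ be the Steiner point of $D\cap B(y,2d(y,D))$. Then
$$\sigma(y,D)\in D,\qquad|\sigma(y,D)-y|\le2d(y,D),\tag{8}$$
and $\sigma$ is Lipschitz in $(y,D)$ for the Hausdorff distance.

**Lemma 2.3** *Suppose that (2) holds. There is a Lipschitz mapping $s_w$, defined near $(0,w)$, such that*
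$$s_w(x,v)\in\operatorname{co}F(x),\qquad|s_w(x,v)-v|\le8\,d\big(v,\operatorname{co}(F(x)\cap B(w,r/2))\big).$$

**Proof.** By translation we may take $w=0$. Let $\chi:\mathbb R^n\to[0,1]$ be Lipschitz, equal to $1$ on $B(0,r/2)$ and to $0$ outside $B(0,r)$. The sets
$$D(x)=\operatorname{co}\big(\{0\}\cup\{\chi(v)(v,1):v\in F(x)\}\big)\subset\mathbb R^{n+1}$$
are compact. By (2), they depend on $x\in B(0,r)$ in a Lipschitz way.

Put $(a,\tau)=\sigma((v,1),D(x))$ and let $\delta$ be the distance in the statement. By (8), $|(a,\tau)-(v,1)|\le2\delta$, and $\delta\to0$ as $(x,v)\to0$. Near the origin we thus have $\tau\ge1/2$ and $|v|\le1$. The mapping $s_0=a/\tau$ is Lipschitz there and takes its values in $\operatorname{co}F(x)$. Moreover $|s_0-v|\le2(|a-v|+|1-\tau|)\le8\delta$. $\diamondsuit$

## 3 A regularized Hamiltonian

Fix a dense sequence $(w_j)$ in $W$, with repetitions allowed. For $0<\varepsilon<1$ and $z=(x,p)$, define
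$$G_0(z)=\max_{(y,v)\in\Gamma}\Big[\langle p,v\rangle-\frac\varepsilon2|v|^2-\frac{|x-y|^2}{2\varepsilon}\Big],\qquad G(z)=\min_{z'}\Big[G_0(z')+\frac{|z-z'|^2}\varepsilon\Big],$$
$$\Theta(p)=\frac1{2\varepsilon}\sum_{j\le1/\varepsilon}\langle p,w_j\rangle_+^2,\qquad H(z)=G(z)+\Theta(p)+\frac{|p|^2}2-\frac\varepsilon2|x|^2.$$
The term $|p|^2/2$ allows violations of the dynamics at a quadratic cost. Subscripts $x$ and $p$ denote partial gradients. We set
$$\Lambda(z)=\langle p,H_p(z)\rangle-H(z).\tag{9}$$

**Proposition 3.1** *The functions $G$ and $H$ are of class $C^{1,1}$ and vanish at $0$ together with their gradients. The function $H(x,\cdot)-|\cdot|^2/2$ is convex, and*
$$\Lambda(z)\ge\tfrac12(|p|^2+\varepsilon|x|^2).\tag{10}$$
*For each $z$ there are finitely many convex weights $\alpha_i$, points $(y_i,v_i)\in\Gamma$ with $|(y_i,v_i)|\le C_\varepsilon|z|$, and normals $(q_i,p_i)\in N^F(\Gamma,(y_i,v_i))$ such that*
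$$G_x(z)=-\sum\alpha_iq_i,\qquad G_p(z)=\sum\alpha_iv_i,\tag{11}$$
*and, with $E=(\varepsilon\Lambda(z))^{1/2}$,*
$$\sum\alpha_i|p-p_i|\le3E,\qquad\sum\alpha_i|x-y_i|\le3E,\qquad\langle p,w_j\rangle\le2E\quad(j\le1/\varepsilon).\tag{12}$$

**Proof.** The function $\Phi(z)=G_0(z)+|x|^2/(2\varepsilon)$ is a finite maximum of affine functions, hence convex. Its subdifferential is the convex hull of the vectors $(y/\varepsilon,v)$, where $(y,v)$ runs over the maximizers.

It follows that $G_0+|\cdot|^2/\varepsilon$ is strongly convex. So the minimizer $z'=(x',p')$ in the definition of $G$ is unique and Lipschitz in $z$, and $\nabla G(z)=2(z-z')/\varepsilon$. Since $0\in\Gamma$, we have $\Phi\ge0=\Phi(0)$. Thus $z'=0$ when $z=0$, and $G(0)=0$.

For fixed $x$, the expression minimized in the definition of $G$ is jointly convex in $(x',p',p)$. Hence $G(x,\cdot)$ is convex. As $\Theta$ is convex and of class $C^{1,1}$, this proves the assertions on regularity and convexity.

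The optimality condition for $z'$ gives weights $\alpha_i$ and maximizers $(y_i,v_i)$ for $G_0(z')$ such that (11) holds with $q_i=(x'-y_i)/\varepsilon$. Put $p_i=p'-\varepsilon v_i$. The pair $(q_i,p_i)$ is the gradient of the maximized function at $(y_i,v_i)$, so it is a Fréchet normal to $\Gamma$ there. Comparison with the point $(0,0)$ gives $|(y_i,v_i)|\le C_\varepsilon|z|$.

Write $\bar q=\sum\alpha_iq_i$ and $\bar v=\sum\alpha_iv_i$. Then $x-x'=-\varepsilon\bar q/2$ and $p-p'=\varepsilon\bar v/2$, and
$$G(z)=\langle p',\bar v\rangle-\frac\varepsilon2\sum\alpha_i(|v_i|^2+|q_i|^2)+\frac\varepsilon4(|\bar q|^2+|\bar v|^2).$$
Since $|\bar q|^2\le\sum\alpha_i|q_i|^2$ and $\langle p,\nabla\Theta(p)\rangle=2\Theta(p)$, we obtain
$$\Lambda(z)\ge\frac{|p|^2}2+\frac\varepsilon2|x|^2+\Theta(p)+\frac\varepsilon4\sum\alpha_i(|v_i|^2+|q_i|^2).$$
This gives (10) and the last inequality of (12). It also gives $\varepsilon\sum\alpha_i|v_i|\le2E$ and $\varepsilon\sum\alpha_i|q_i|\le2E$. The other two inequalities of (12) now follow from
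$$p-p_i=\varepsilon\bar v/2+\varepsilon v_i,\qquad x-y_i=-\varepsilon\bar q/2+\varepsilon q_i.\qquad\diamondsuit$$

The next lemma passes from $H$ back to admissible velocities.

**Lemma 3.1** *For all small $\varepsilon$ there is a Lipschitz mapping $a$, defined near $0$ (everywhere in the global setting), such that $a(0)=0$ and*
$$a(z)\in\overline{\operatorname{co}}\,F(x),\qquad\langle p,a(z)\rangle\ge H(z)-|p|^2.\tag{13}$$
*In the local setting, $a(z)\in\operatorname{co}F(x)$.*

**Proof.** Put $\bar v=G_p(z)$, $\beta_j=\langle p,w_j\rangle_+/\varepsilon$ and
$$v^0=H_p(z)-p=\bar v+\sum_{j\le1/\varepsilon}\beta_jw_j.$$
In the global setting $v^0=\bar v$, and we take $a(z)=\sigma(\bar v,\overline{\operatorname{co}}\,F(x))$. In the local setting we take, for small $z$,
$$a(z)=\Big(1-\sum_j\beta_j\Big)s_0(x,\bar v)+\sum_j\beta_js_{w_j}(x,w_j).$$
This mapping is Lipschitz near $0$ and vanishes at $0$. Its values lie in $\operatorname{co}F(x)$, because $\sum\beta_j\le1$ for small $z$.

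Each $v_i$ lies within $k|x-y_i|$ of a point of $F(x)$. In the local setting these points belong to $B(0,r/2)$ when $z$ is small. By (12), $\bar v$ lies within $3kE$ of their convex hull. In the global setting, (8) gives $|a-v^0|\le6kE$. In the local setting, Lemma 2.3 gives $|a-v^0|\le24kE+O(|z|^2)$, and by (10) the last term is at most $E$ for small $z$.

In both cases $|p|\le(2\Lambda)^{1/2}$ yields
$$|p|\,|a-v^0|\le(24k+1)(2\varepsilon)^{1/2}\Lambda\le\Lambda$$
when $\varepsilon$ is small. Finally, $\langle p,v^0\rangle=H+\Lambda-|p|^2$ by (9). $\diamondsuit$

For $\lambda>0$, an *extremal* is a solution $z=(x,p)$ of
$$\dot x=H_p(z),\qquad\dot p=-H_x(z)-2\lambda p.\tag{14}$$
The following estimate concerns all extremals, whether or not they minimize anything.

**Theorem 3.1** *Let $\lambda>0$ and $\kappa>0$, and suppose that $(A_\lambda)$ holds. For all small $\varepsilon$ there is $\rho>0$, equal to $\infty$ in the global setting, such that every extremal with $|z(0)|<\rho$ satisfies*
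$$|p(0)|^2\le\kappa\int_0^{1/\varepsilon}e^{2\lambda t}\Lambda(z(t))\,dt.$$

**Proof.** The right-hand side of (14) is globally Lipschitz and vanishes at $0$. In the local setting we can therefore choose $\rho=\rho(\varepsilon)$ so that, along these extremals and for $t\le1/\varepsilon$, the points of Proposition 3.1 satisfy $|(y_i,v_i)|<\varepsilon$.

Suppose that the estimate fails for a sequence $\varepsilon_j\downarrow0$ and extremals $z^j=(x^j,p^j)$. Let $I_j>0$ be the corresponding integrals. Put $\mathcal N^j=\mathcal N_{\varepsilon_j}$ in the local setting and $\mathcal N^j=\mathcal N_\infty$ in the global one. On $[0,1/\varepsilon_j]$ define
$$\pi_j(t)=I_j^{-1/2}e^{\lambda t}p^j(t),\qquad e_j(t)=5I_j^{-1/2}e^{\lambda t}E(z^j(t)),$$
where $E$ is formed with $\varepsilon_j$. Then
$$|\pi_j(0)|^2>\kappa,\qquad\int|\pi_j|^2\le2,\qquad\int e_j^2=25\varepsilon_j.$$

By (11) and (14), $\dot p^j+2\lambda p^j=\sum\alpha_iq_i+\varepsilon_jx^j$, and $\varepsilon_j|x^j|\le2E$ by (10). Multiply this equation and the normals $(q_i,p_i)$ by $I_j^{-1/2}e^{\lambda t}$. By (12), $\pi_j$ then satisfies the inequality assumed in Lemma 2.1. With (6), this gives
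$$|\dot\pi_j|\le(k+\lambda)|\pi_j|+(k+1)e_j.$$
So the norms of the $\pi_j$ in $W^{1,2}(0,1/\varepsilon_j)$ are bounded, and hence so are their supremum norms.

A subsequence converges locally uniformly, with derivatives converging weakly in $L^2$ on bounded intervals, to a bounded function $\pi$ on $[0,\infty)$ with $|\pi(0)|^2\ge\kappa$. Lemma 2.1 gives $\dot\pi+\lambda\pi\in\operatorname{co}\mathcal N[\pi]$.

For each fixed $l$, (12) gives $\langle\pi_j,w_l\rangle\le e_j$ when $j$ is large. Hence $\langle\pi(t),w\rangle\le0$ for all $t$ and all $w\in W$. Thus $e^{\lambda t}\pi(t)$ is a nontrivial adjoint arc, which contradicts $(A_\lambda)$. $\diamondsuit$

## 4 A general result on Lyapunov functions

In this section $H$ is any function of class $C^{1,1}$ on $\mathbb R^n\times\mathbb R^n$. The function $\Lambda$ and the extremals are defined by (9) and (14).

**Theorem 4.1** *Let $0<\omega<\lambda$, $T>0$ and $0<\rho\le\infty$. Suppose that*

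*i) $H(0)=0$, $\nabla H(0)=0$, and $H(x,\cdot)-|\cdot|^2/2$ is convex for every $x$;*

*ii) $\Lambda(z)\ge c|z|^2$ for some $c>0$ and all $z$;*

*iii) every extremal with $|z(0)|<\rho$ satisfies $|p(0)|^2\le(\lambda-\omega)\int_0^Te^{2\lambda t}\Lambda(z(t))\,dt$.*

*Then there are an integer $d$, constants $K,c_1,c_2>0$ and a function $V$ of class $C^{1,1}$ on $\mathbb R^n\times\mathbb R^d$ such that*
$$c_1|(x,\xi)|^2\le V(x,\xi)\le c_2|(x,\xi)|^2\tag{15}$$
*and, with $\hat p=-\nabla_xV(x,\xi)$,*
$$H(x,\hat p)-|\hat p|^2\ge2\omega V(x,\xi)-K|\nabla_\xi V(x,\xi)|^2\tag{16}$$
*near the origin. If $\rho=\infty$, then (16) holds everywhere.*

**Proof.** *Step 1: definition of $V$.* By i), the equation $H_p(x,p)=v$ has a unique solution $p=P(x,v)$, and $P$ is Lipschitz. The Lagrangian $L(x,v)=\max_p[\langle p,v\rangle-H(x,p)]$ satisfies
$$L=\Lambda(x,P),\qquad L_v=P,\qquad L_x=-H_x(x,P).$$
So $L$ is of class $C^{1,1}$. By ii), it lies between two positive multiples of $|(x,v)|^2$.

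Again by i), $H(x,p)\ge|p|^2/2-C|x||p|-C|x|^2$. We can therefore fix $M>0$ such that
$$H(x,-Mx)\ge\lambda M|x|^2\qquad\forall x.\tag{17}$$

For a large integer $N$, put $h=T/N$, $t_j=jh$, $x_0=x$, $\xi=(x_1,\dots,x_N)$ and
$$V(x,\xi)=\sum_{j=0}^{N-1}he^{2\lambda t_j}L\Big(x_j,\frac{x_{j+1}-x_j}h\Big)+\frac M2e^{2\lambda T}|x_N|^2.$$
This function is of class $C^{1,1}$ and satisfies (15). In the rest of the proof, $C$ denotes constants independent of $N$ and of $(x,\xi)$.

*Step 2: comparison with an extremal.* For $0\le j<N$ put $p_j=P(x_j,(x_{j+1}-x_j)/h)$ and $z_j=(x_j,p_j)$. For $1\le j\le N$ put $\gamma_j=e^{-2\lambda t_j}\nabla_{x_j}V$. Differentiating $V$, we get
$$x_{j+1}=x_j+hH_p(z_j)\qquad(0\le j<N),$$
$$p_j=e^{-2\lambda h}p_{j-1}-hH_x(z_j)-\gamma_j\qquad(1\le j<N),$$
$$\hat p=p_0+hH_x(z_0),\qquad e^{-2\lambda h}p_{N-1}+Mx_N=\gamma_N.\tag{18}$$

Let $X$ be the vector field in (14). For small $h$, the first two relations give $|z_j-z_{j-1}|\le Ch|z_{j-1}|+2|\gamma_j|$, and then
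$$|z_j-z_{j-1}-hX(z_{j-1})|\le Ch^2|z_{j-1}|+C|\gamma_j|.$$
Let $z(t)=(x(t),p(t))$ be the extremal with $z(0)=z_0$. It satisfies the same inequality at the points $t_j$, with right-hand side $Ch^2|z_0|$. Put
$$\Delta=h|z_0|+\sum_{j=1}^N|\gamma_j|.$$
The discrete Gronwall lemma gives $|z_j-z(t)|\le C\Delta$ for $t\in[t_j,t_{j+1}]$ and $j<N$. With (18), this gives
$$|x_N-x(T)|+|p(T)+Mx(T)|+|\hat p-p_0|\le C\Delta.\tag{19}$$

Define
$$I=\int_0^Te^{2\lambda t}\Lambda(z(t))\,dt,\qquad J=I+\frac M2e^{2\lambda T}|x(T)|^2,\qquad R=(|z_0|+\Delta)\Delta.$$
Both $H$ and $\Lambda$ change by at most $C(|z|+|z'|)|z-z'|$ between two points $z$ and $z'$. The values of $L$ occurring in $V$ are the numbers $\Lambda(z_j)$. Hence
$$V\le J+CR.\tag{20}$$

*Step 3: the energy identity.* Along an extremal, $\frac d{dt}H=-2\lambda\langle p,H_p\rangle=-2\lambda(H+\Lambda)$. Therefore
$$H(z_0)=e^{2\lambda T}H(z(T))+2\lambda I.$$
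By (17) and (19), $H(z(T))\ge\lambda M|x(T)|^2-CR$. So $H(z_0)\ge2\lambda J-CR$.

Suppose that $|z_0|<\rho$. This holds for $(x,\xi)$ near the origin, and always if $\rho=\infty$. Then iii) gives $|p_0|^2\le(\lambda-\omega)J$. Using (19) once more, we obtain
$$H(x,\hat p)-|\hat p|^2\ge(\lambda+\omega)J-CR.\tag{21}$$

*Step 4: absorbing the error.* Since $|z(t)|\ge e^{-Ct}|z_0|$, ii) gives $|z_0|^2\le CJ$. Also $(\sum|\gamma_j|)^2\le N|\nabla_\xi V|^2$. For $h\le1$ it follows that
$$R\le4h|z_0|^2+\Big(2+\frac1h\Big)\Big(\sum|\gamma_j|\Big)^2\le ChJ+K_N|\nabla_\xi V|^2,$$
where $K_N$ depends on $N$. After enlarging $C$ and $K_N$, (20) and (21) become
$$V\le(1+Ch)J+K_N|\nabla_\xi V|^2,$$
$$H(x,\hat p)-|\hat p|^2\ge(\lambda+\omega-Ch)J-K_N|\nabla_\xi V|^2.$$
Fix $N$ so large that $\lambda+\omega-Ch\ge2\omega(1+Ch)$. Then (16) holds with $d=nN$ and $K=(1+2\omega)K_N$. $\diamondsuit$

## 5 Stabilization of pseudo-Lipschitz differential inclusions

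We return to the local setting, where adjoint arcs are given by (3).

**Theorem 5.1** *Suppose that ($\mathbf H_1$) holds and that $(A_\lambda)$ holds for some $\lambda\ge0$. Then the system (1) is stabilizable with some rate $\omega>\lambda$. The feedback can be chosen with $v(x,\xi)\in\operatorname{co}F(x)$ and $g=-K\nabla_\xi V$, where $V$ is of class $C^{1,1}$, satisfies (15), and obeys $\frac d{dt}V\le-2\omega V$ along (4) near the origin.*

*In particular, a normal system satisfying ($\mathbf H_1$) is stabilizable with every rate.*

**Proof.** By Lemma 2.2, choose $\mu>\omega>\lambda$ such that $(A_\mu)$ holds. Fix $\varepsilon$ small enough for Lemma 3.1 and for Theorem 3.1, the latter applied with $\mu$ in place of $\lambda$ and with $\kappa=\mu-\omega$. By Proposition 3.1, the Hamiltonian of Section 3 then satisfies the hypotheses of Theorem 4.1, again with $\mu$ in place of $\lambda$, and with $T=1/\varepsilon$.

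Let $V$ and $K$ be given by that theorem, and put
$$v(x,\xi)=a\big(x,-\nabla_xV(x,\xi)\big),\qquad g(x,\xi)=-K\nabla_\xi V(x,\xi).\tag{22}$$
These mappings are Lipschitz near the origin and vanish there. By (13) and (16), along (4) and near the origin,
$$\frac d{dt}V=-\langle\hat p,a(x,\hat p)\rangle-K|\nabla_\xi V|^2\le-2\omega V.$$
So small sublevel sets of $V$ are forward invariant, and (15) gives (5). The last assertion follows from Lemma 2.2. $\diamondsuit$

The graph of $F$ is *normally regular* at the origin if $N_L(\Gamma,0)=N^F(\Gamma,0)$. For convex-valued mappings with this property, the test is exact.

**Theorem 5.2** *Suppose that ($\mathbf H_1$) holds, that $F$ has convex values, and that its graph is normally regular at the origin. For $\lambda\ge0$, the system (1) is stabilizable with some rate $\omega>\lambda$ if and only if $(A_\lambda)$ holds. It is stabilizable with every rate if and only if it is normal.*

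**Proof.** By Theorem 5.1 and Lemma 2.2, only the necessity of $(A_\lambda)$ needs proof.

The cone $N^F(\Gamma,0)$ is closed and convex. By compactness of its unit sphere, there is a nondecreasing function $\theta\ge0$ with $\theta(0+)=0$ such that
$$\langle b^*,b\rangle\le\theta(|b|)\,|b^*|\,|b|\qquad\forall b^*\in N^F(\Gamma,0),\ b\in\Gamma.$$
Let $p$ be an adjoint arc with $|p(t)|\le Ce^{\lambda t}$. By regularity, $(\dot p,p)\in N^F(\Gamma,0)$ almost everywhere.

For small $s>0$, start (4) at $x(0)=-sp(0)$, $\xi(0)=0$. Then $(x,\dot x)\in\Gamma$ and $|(x,\dot x)|\le Cse^{-\omega t}$. In particular $\langle p(t),x(t)\rangle\to0$, and
$$s|p(0)|^2=\int_0^\infty\big(\langle\dot p,x\rangle+\langle p,\dot x\rangle\big)\,dt\le C's\,\theta(Cs).$$
Dividing by $s$ and letting $s\to0$ gives $p(0)=0$. Hence $p=0$. $\diamondsuit$

Without regularity, $(A_\lambda)$ need not be necessary. The scalar equation $\dot x=x(-2+\sin(10\ln|x|))$ is Lipschitz and exponentially stable. The derivative of its right-hand side vanishes at points tending to $0$, so $p=1$ is an adjoint arc.

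## 6 Global stabilization and control systems

### 6.1 Globally Lipschitz differential inclusions

**Theorem 6.1** *Suppose that ($\mathbf H_1$) and ($\mathbf H_2$) hold, and let $\lambda\ge0$. Suppose that the only solution of $\dot p\in\operatorname{co}\mathcal N_\infty[p]$ on $[0,\infty)$ with $e^{-\lambda t}p(t)$ bounded is $p=0$. Then the system (1) is globally stabilizable with some rate $\omega>\lambda$.*

**Proof.** Repeat the proof of Theorem 5.1 in the global setting. The mapping $a$ is now globally Lipschitz, and $\rho=\infty$. So (13) and (16) hold everywhere, and the mappings (22) are globally Lipschitz. $\diamondsuit$

### 6.2 Lipschitz control systems

Consider
$$\dot x=f(x,u),\qquad u\in\mathbb R^m,\qquad f(0,0)=0.$$
No convexity of $f(x,\mathbb R^m)$ is assumed, and no relaxation will be needed. We write Jacobians of $f$ in block form $(A,B)$.

**Theorem 6.2** *Let $\lambda\ge0$, and suppose that one of the following holds:*

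*a) $f$ is Lipschitz near the origin, and $\mathcal J$ is Clarke's generalized Jacobian $\partial f(0,0)$;*

*b) $f$ is globally Lipschitz, and $\mathcal J$ is the closed convex hull of all its Jacobians.*

*Suppose that $p=0$ is the only arc on $[0,\infty)$ such that $e^{-\lambda t}p(t)$ is bounded and, for almost every $t$,*
$$-\dot p(t)=A^\top p(t),\qquad B^\top p(t)=0\qquad\text{for some }(A,B)\in\mathcal J.\tag{23}$$
*Then there are $\omega>\lambda$, an integer $d$ and a Lipschitz mapping $g$ with $g(0)=0$ such that the origin of*
$$\dot x=f(x,u),\qquad(\dot u,\dot\xi)=g(x,u,\xi),\qquad\xi\in\mathbb R^d,$$
*is exponentially stable with rate $\omega$, locally in case a) and globally in case b).*

**Proof.** Regard $\zeta=(x,u)$ as the state, and put $\tilde F(\zeta)=\{f(\zeta)\}\times\mathbb R^m$. This mapping has closed convex values. It is Lipschitz near the origin in case a), and globally in case b).

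Let $(q,(p,p'))$ be a Fréchet normal to its graph at a point over $\zeta$. Then $p'=0$ and
$$\langle q,\zeta'-\zeta\rangle+\langle p,f(\zeta')-f(\zeta)\rangle\le o(|\zeta'-\zeta|).$$
By the mean value theorem and the upper semicontinuity of $\partial f$ [6, Section 2.6], for every direction $e$ there is $Y\in\partial f(\zeta)$ with $\langle q+Y^\top p,e\rangle\le0$. Separation gives $-q\in\partial f(\zeta)^\top p$.

Pass to limits and to convex hulls in $q$. Every adjoint arc $(p,p')$ of $\tilde F$ then satisfies $p'=0$ and $(-\dot p,0)\in\mathcal J^\top p$, which is (23). We may therefore apply Theorem 5.1 in case a) and Theorem 6.1 in case b). The first component of any velocity in $\tilde F(x,u)$ is $f(x,u)$, so the closed loop has the stated form. $\diamondsuit$

The first example has no triangular structure, no differentiability at the origin and no smallness assumption.

**Example 6.1** Consider $\ell$ oscillators driven by one scalar input:
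$$\dot x_j=(\alpha_j+i\nu_j)x_j+b_j(u),\qquad x_j\in\mathbb C,\quad u\in\mathbb R.$$
The real numbers $\alpha_j$ are arbitrary and the $\nu_j$ are rationally independent. Each $b_j:\mathbb R\to\mathbb C$ is $k$-Lipschitz, with $b_j(0)=0$ and $\operatorname{Re}b_j'\ge c>0$ almost everywhere.

A solution of (23) has the form $p_j(t)=e^{(-\alpha_j+i\nu_j)t}p_j(0)$. For almost every $t$ it satisfies $\sum_j\operatorname{Re}(\bar p_j(t)B_j)=0$ for some $B_j$ with $\operatorname{Re}B_j\ge c$ and $|B_j|\le k$. By Kronecker's theorem, there is an interval of positive times on which every nonzero $p_j$ satisfies $|\arg p_j|<\arctan(c/k)$. On that interval the sum is positive unless $p=0$. By Theorem 6.2, the system is globally exponentially stabilized, at any prescribed rate, by a globally Lipschitz dynamic feedback.

The next example shows that normality cannot be replaced in Theorem 5.1 by strong controllability, the property obtained from it in [15].

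**Example 6.2** On $\mathbb R^3$, let
$$F(x)=\{x_2\}\times\mathbb R\times\{\varphi(x_1,x_2)\},\qquad\varphi(x_1,x_2)=\operatorname{sgn}(x_1)\min(|x_1|,|x_2|).$$
This mapping is Lipschitz and convex-valued. Any two points $y,y'$ are joined on $[0,1]$ by a trajectory of $W^{1,1}$ norm at most $C(|y|+|y'|)$, so the system is strongly controllable at $0$.

To see this, let $x_1$ be a cubic on $[0,\frac13]$ that takes $(x_1,x_2)$ from $(y_1,y_2)$ to $0$, and a cubic on $[\frac23,1]$ that takes it from $0$ to $(y_1',y_2')$. On the middle interval take $x_1=s\psi$, where $\psi\ge0$ is a fixed nonzero smooth bump. This part adds $s\int\min(\psi,|\dot\psi|)$ to $x_3$. A choice with $|s|\le C(|y|+|y'|)$ therefore gives $x_3(1)=y_3'$.

However, $\varphi(x_1,0)=0$. So the right-hand side of (4) never takes the value $((0,0,\eta),0)$ with $\eta\ne0$. By Brockett's theorem ([4], [9, Chapter 11]), the image of a Lipschitz vector field near an asymptotically stable zero contains a neighbourhood of $0$. Hence the system is not stabilizable.

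The last example shows that the convex hull in Theorem 5.1 is needed.

**Example 6.3** On $\mathbb R$, let $F(x)=x+\{-1,0,1\}$. Here $W=\{-1,0,1\}$, so the maximum condition forces $p=0$ and the system is normal. A continuous mapping with $v(x,\xi)\in F(x)$ and $v(0,0)=0$ equals $x$ near the origin, and therefore does not stabilize.
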